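\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\z}{\mathbf z}
\newcommand{\y}{\mathbf y}
\allowdisplaybreaks

\title{Mean Field Load Balancing on Arbitrary Networks:\\ Uniform Rates and the Role of the Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field limits are used to design load balancing policies for large networks of finite-buffer queues with delayed information. In the model of Tahir, Cui and Koeppl, all schedulers follow a common offloading rule that reads their own queue. These authors proved that the discounted drop objective of each fixed policy converges along locally convergent graphs of bounded degree. For the same model, we remove the assumptions on the graphs and make the convergence uniform and quantitative. Every sequence of networks, sparse or dense, has a subsequence with a mean field limit, and along it the objective converges uniformly over open-loop policies with an explicit error bound. Locally convergent sequences need no subsequence. An optimal policy of the limit is also near-optimal against controllers that choose the common rule from the complete history, because on every graph their advantage is polynomially small in the number of agents. For sufficiently short delays and monotone rules, we obtain bounds that do not depend on the discount factor. For long delays, with a suitable load and buffer size, a threshold rule on bounded-degree graphs shows that such bounds fail. The same example shows that our H\"older exponent for perturbations of the network is asymptotically exact as the delay grows.
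\end{abstract}

\section{Introduction}

In a large distributed system, a scheduler can usually reach only a few servers, and it acts on queue information that is refreshed only from time to time. Optimizing such a system directly is intractable. A common remedy is to optimize a limiting system and to apply the resulting policy to the finite network. This is justified if the limit approximates all competing policies at once, over the whole time horizon of interest.

Tahir, Cui and Koeppl \cite{TCK} introduced such a limit for queues on a sparse graph. Once per synchronization delay, each scheduler decides whether to keep its jobs or to offload them to random neighbours. Their main result \cite[Theorem 2.1]{TCK} is that the discounted number of dropped jobs converges for each fixed policy, if the graphs have bounded degree and converge in the local weak sense. It follows that the best of finitely many policies with distinct limiting values is eventually the best of them in the finite system. They leave rates of convergence open.

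In this work we obtain rates, on arbitrary networks and for the entire policy class. We also give a regime in which the approximation stays valid over unbounded horizons, and a regime in which it does not.

\paragraph{Related work.}
The proof in \cite{TCK} rests on the local convergence theory of Lacker, Ramanan and Wu \cite{LRW}. A fully connected model was treated earlier in \cite{TCK22}. Fabian, Cui and Koeppl \cite{FCK} prove convergence for fixed policies on locally convergent graphs with unbounded degrees. Schmidt and Cui \cite{SC} give a finite-horizon dynamic programming principle, and show that optimal values converge if the policy space is compact and the objectives are equicontinuous. Jiang, Neuman and Tuschmann \cite{JNT} prove convergence of optimal values for decentralized control of diffusions on bounded-degree graphs, under the stronger local-global convergence. These three works allow richer local policies than we do. Their convergence theorems are qualitative and concern a fixed horizon. Action convergence \cite{BS,ST} covers sparse and dense graphs together, but for bounded degrees it amounts to local-global convergence. The notion used here is implied by local weak convergence.

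For exchangeable agents, Motte and Pham \cite{MP1,MP2} obtained discounted rates whose exponent is a ratio of the logarithms of the discount factor and of a Lipschitz constant; see \cite{MeP} for a non-exchangeable extension. Our exponent has this form. We show that the constant can be taken independent of the graph and of the buffer size, that it grows only like the square root of the delay, and that the resulting exponent is asymptotically exact.

Several of our tools are adapted from earlier work. The limit object is a graphical construction in the sense of Harris \cite{Har}, close to the interaction graphs of Graham and M\'el\'eard \cite{GM}. For long horizons we combine a size-independent mixing bound with a finite-time approximation. Rutten and Mukherjee \cite{RM} used this strategy for power-of-$d$ policies with current information and diverging degrees. With a delay, the natural coupling no longer preserves the order of queue lengths, so we use path coupling \cite{BD}. It is well known that old information can cause herd behaviour \cite{Mit} and that rerouting can cause bistability \cite{GHK}. Our lower bound turns an effect of this kind into a quantitative obstruction on bounded-degree graphs.

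\paragraph{Contributions.}
For the binary-action model of \cite{TCK}, with a shared rule that reads the agent's own queue: (i) we construct subsequential mean field limits for all network sequences and bound the error uniformly over open-loop policies; (ii) we bound the gain from choosing the rule by arbitrary feedback, which gives convergence of optimal values with rates; (iii) for sufficiently short delays and monotone rules, we make these bounds uniform in the discount factor; and (iv) for long delays, we construct systems in which this uniformity fails and our perturbation exponent is asymptotically attained. Rates for the five topologies of \cite{TCK}, started from empty queues, follow in Section~\ref{sec:top}.

\section{Queueing System}

There are $N\ge2$ agents. Each consists of a scheduler and a queue with states $\mathcal Z=\{0,\dots,B\}$, $B\ge1$, and exponential service rate $\alpha>0$. A job sent to a full queue is dropped. Time is divided into epochs $t=0,1,\dots$ whose length $\Delta>0$ is the synchronization delay. During epoch $t$, every scheduler receives an independent Poisson stream of rate $\lambda_t$. The common rates $(\lambda_t)$ form an exogenous Markov chain on $\{\lambda_l,\lambda_h\}$, where $0<\lambda_l\le\lambda_h$.

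\subsection{Finite Queueing System}

\subsubsection{Dynamical system model}
A \emph{network} $X=(P,\z)$ consists of a stochastic $N\times N$ matrix $P$ and an initial state $\z\in\mathcal Z^N$. A job offloaded by agent $j$ goes to queue $i$ with probability $P_{ji}$. On a graph, $P$ is the transition matrix of simple random walk, as in \cite{TCK}. Multiple edges count with multiplicity, and $P_{jj}=1$ at an isolated vertex.

In epoch $t$ all agents use a common \emph{rule} $\zeta_t\colon\mathcal Z\to[0,1]$. Agent $i$ independently draws an action $a_i\sim\mathrm{Bernoulli}(\zeta_t(z_i(t)))$. It offloads all its jobs of that epoch if $a_i=1$, and keeps them otherwise. Given the actions, the queues evolve for time $\Delta$ as independent $M/M/1/B$ queues with arrival rates
\begin{equation}\label{eq:rate}
x_i=\lambda_t\Big(1-a_i+\sum_j a_jP_{ji}\Big),\qquad\text{so that}\qquad\sum_i x_i=N\lambda_t .
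\end{equation}

\subsubsection{Policies and objective}
A \emph{feedback policy} chooses $\zeta_t$ as an arbitrary, possibly randomized, measurable function of the network and of the whole history, including $\z(t)$ and $\lambda_t$. We denote this class by $\Pi$. The subclass $\Pi_0$ of \emph{open-loop policies} consists of those for which $\zeta_t$ is a function of $\lambda_0,\dots,\lambda_t$ alone. It contains the policies of \cite[Theorem 2.1]{TCK}, which read the law of the limiting system, because that law is deterministic given the arrival rates. A policy is \emph{monotone} if all its rules are nondecreasing, so that longer queues are at least as likely to offload. The monotone subclasses are $\Pi^\uparrow$ and $\Pi_0^\uparrow$.

Let $D(t)$ be the number of drops per agent in epoch $t$. For $\gamma\in(0,1)$ the objective is
\[
J^X_\gamma(\pi)=-(1-\gamma)\,\E\sum_{t\ge0}\gamma^tD(t).
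\]
This is the objective of \cite{TCK} multiplied by $1-\gamma$, which makes different discount factors comparable. An \emph{input} is a deterministic sequence $u=(\lambda_t,\zeta_t)_{t\ge0}$. We write $c^X_t(u)\in[0,\lambda_h\Delta]$ for $\E D(t)$ under the input $u$.

We use the constants
\begin{gather*}
M=B+\alpha\Delta,\qquad m=1+\lambda_h\Delta,\qquad
\kappa=\min\Big\{\Delta,\ \frac1\alpha+\sqrt{\frac{\Delta}{2\alpha}}\Big\},\\
L=1+\lambda_h\kappa,\qquad \beta=\frac{\log(1/\gamma)}{\log L}.
\end{gather*}
The letter $C$ denotes constants that depend only on $B,\alpha,\lambda_h,\Delta$, and $C_\gamma$ may also depend on $\gamma$. Neither depends on the network.

\subsection{Mean Field System on Arbitrary Networks}

A queue may have very many neighbours, but in one epoch it is affected only by those that send it a job. We therefore replace graph neighbourhoods by a record of the potential jobs that can influence a typical queue.

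\subsubsection{Topological structure}
Fix $T\ge1$ and consider the nodes $(i,s)$, where $i$ is an agent and $0\le s\le T$. From each node $(i,s)$ with $s\ge1$, draw one \emph{vertical arrow} to $(i,s-1)$. For every $j$, also draw an independent $\mathrm{Poisson}(\lambda_h\Delta P_{ji})$ number of \emph{offloading arrows} from $(i,s)$ to $(j,s-1)$. Choose a uniform agent $o$ and keep only what can be reached from the root $(o,T)$. Mark each remaining node $(j,0)$ with $z_j$, and forget the names of the agents.

We call the result the \emph{diagram} of depth $T$. It takes values in a countable set, and its law $\nu_T^X$ does not involve the policy. For two sequences $\nu=(\nu_T)$ and $\nu'=(\nu'_T)$ of probability laws on diagrams, put
\[
\delta_T(\nu,\nu')=\|\nu_T-\nu'_T\|_{\mathrm{TV}}\in[0,1].
\]
Networks $X_n$ \emph{converge} to $\nu$ if $\delta_T(\nu^{X_n},\nu)\to0$ for every $T$. Any $\nu$ obtained in this way is a \emph{mean field limit}. The same construction, started at the root, assigns diagram laws to a random rooted, locally finite, marked graph.

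\subsubsection{System model}
Given an input $u$, the queues can be run on a diagram, level by level. Each node at level $s$ draws an action from $\zeta_s$ and its state. A node at level $s+1$ starts from the state of the node vertically below it and runs a queue for time $\Delta$. If that lower node has action $0$, the queue receives a Poisson stream of rate $\lambda_s$. In addition, each offloading arrow that points to a node with action $1$ independently delivers one job with probability $\lambda_s/\lambda_h$, at a uniform time.

On a diagram of depth $t+1$, let $\varphi_t(\cdot\,;u)$ be the expected number of jobs that the root admits in the last epoch. We define
\[
c_t^\nu(u)=\lambda_t\Delta-\int\varphi_t(\cdot\,;u)\,\mathrm d\nu_{t+1},\qquad
J_\gamma^\nu(\pi)=-(1-\gamma)\sum_{t\ge0}\gamma^t\,\E\,c_t^\nu(U),
\]
where $U$ is the random input generated by $\pi\in\Pi_0$. We count admitted jobs because a vanishing fraction of the agents, such as the centre of a star, can account for a positive fraction of all drops.

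\subsubsection{Optimality guarantees}
Our first result contains \cite[Theorem 2.1]{TCK}.

\begin{theorem}\label{thm:unif}
For all values of the system parameters, the following hold.
\begin{enumerate}
\item[(i)] Every sequence of networks has a convergent subsequence. If marked graphs converge in probability in the local weak sense to a locally finite $(G,\z)$, with no bound on the degrees, then they converge in probability to the diagram laws $\nu$ of $(G,\z)$. In that case $c_t^\nu(u)$ is the expected number of drops at the root of $G$ in epoch $t$.
\item[(ii)] For every network $X$, mean field limit $\nu$ and $\gamma\in(0,1)$,
\[
\sup_{\pi\in\Pi_0}\big|J_\gamma^X(\pi)-J_\gamma^\nu(\pi)\big|\le
e_\gamma:=M(1-\gamma)\sum_{t\ge0}\gamma^t\,\delta_{t+1}(\nu^X,\nu).
\]
\item[(iii)] Let $X,X'$ have the same agents and differ in at most $\varepsilon N$ rows of $P$ and at most $\varepsilon N$ initial states, where $0<\varepsilon\le1$. Then
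\[
\sup_{\pi\in\Pi_0}\big|J_\gamma^X(\pi)-J_\gamma^{X'}(\pi)\big|\le C_\gamma\,\varepsilon^{\min\{1,\beta\}},
\]
with an additional factor $\log(2/\varepsilon)$ if $\beta=1$.
\end{enumerate}
\end{theorem}

The policies trained in \cite{TCK} observe the empirical distribution of the finite system, so they are not open-loop. The next result bounds what such observations can gain, without any continuity assumption on the policy. Let $v_t$ be the largest number of agents that can be reached from a single agent in at most $t$ steps of $P$, and put $\Lambda_t=\min\{L^t,v_t\}$.

\begin{theorem}\label{thm:fb}
For every network $X$ and $\gamma\in(0,1)$,
\[
\sup_{\Pi}J^X_\gamma-\sup_{\Pi_0}J^X_\gamma\le
f_\gamma:=C(1-\gamma)\sum_{t\ge0}\gamma^t\min\Big\{1,\ t^2\Lambda_t\sqrt{\frac{\log N}{N}}\Big\}.
\]
For fixed $\gamma$ and every $b<\frac12\min\{1,\beta\}$, we have $f_\gamma=O(N^{-b})$ uniformly over all networks.
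\end{theorem}

Together, the two theorems replace the finite set of policies in \cite[Corollary 2.2]{TCK} by the whole class $\Pi$.

\begin{corollary}\label{cor:opt}
For every mean field limit $\nu$ and $\gamma\in(0,1)$, the objective $J_\gamma^\nu$ has a maximizer $\pi^*\in\Pi_0$. For every network $X$,
\[
\Big|\sup_\Pi J^X_\gamma-J_\gamma^\nu(\pi^*)\Big|\le e_\gamma+f_\gamma,
\qquad
\sup_\Pi J^X_\gamma-J^X_\gamma(\pi^*)\le 2e_\gamma+f_\gamma .
\]
Both bounds tend to zero along networks that converge to $\nu$ with $N\to\infty$.
\end{corollary}

\subsection{Delay and Long Horizons}

These bounds deteriorate as $\gamma\to1$. If the delay is short and the rules are monotone, the deterioration can be removed on every network and at every load. Put
\[
\tau_0=\frac{2B}{\alpha},\qquad p=e^{-2(\lambda_h+\alpha)\tau_0},\qquad
\Delta_0=\min\Big\{\tau_0,\ \frac{p}{16\tau_0\lambda_h(\lambda_h+\alpha)}\Big\}.
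\]

\begin{theorem}\label{thm:short}
Let $\Delta\le\Delta_0$. There is $\rho<1$, depending only on $B,\alpha,\lambda_h,\Delta$, such that for every network $X$, mean field limit $\nu$ and input $u$ with nondecreasing rules,
\[
\sup_{t\ge0}\big|c_t^X(u)-c_t^\nu(u)\big|\le \bar e:=C\inf_{T\ge1}\big(\rho^T+\delta_T(\nu^X,\nu)\big).
\]
Moreover, for all $\gamma\in(0,1)$,
\[
\sup_{\Pi^\uparrow}J^X_\gamma-\sup_{\Pi_0^\uparrow}J^X_\gamma\le\bar f:=C\sqrt{\frac{\log N}{N}}.
\]
Hence Theorem~\ref{thm:unif}(ii) and Corollary~\ref{cor:opt} hold within the monotone classes with $\bar e,\bar f$ in place of $e_\gamma,f_\gamma$.
\end{theorem}

Some restriction on the delay is necessary, even for bounded degrees and a load below one. In the following example, a vanishing fraction of full queues congests the entire network within $O(\log N)$ epochs.

\begin{theorem}\label{thm:long}
Fix $\alpha,\eta>0$. For every sufficiently large $\Delta$, there are a buffer size $B$, a constant arrival rate $\lambda<\alpha$, a degree $d$, and locally convergent simple $d$-regular graphs $G_n$ on $N=n^2$ vertices ($n$ even and large) with the following properties. Let $\pi$ use the rule $\zeta(z)=\frac12\mathbf 1\{z\ge B/2\}$ in every epoch. Let $X_n$ be $G_n$ with empty queues, and let $X_n'$ be $G_n$ with a suitable fraction $\varepsilon_n=1/n$ of the queues full and the others empty. Then $X_n$ and $X_n'$ have the same local weak limit, and:
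\begin{enumerate}
\item[(i)] For each $\gamma\in(0,1)$ and all large $n$, $\ J_\gamma^{X_n}(\pi)-J_\gamma^{X_n'}(\pi)\ge\varepsilon_n^{(1+\eta)\beta}$.
\item[(ii)] $\liminf_n\sup_\gamma\big(J_\gamma^{X_n}(\pi)-J_\gamma^{X_n'}(\pi)\big)>0$.
\item[(iii)] For the all-empty or the all-full initial state, the drop rates under $\pi$ on $G_n$ and in the corresponding limit $\nu$ satisfy $\limsup_n\liminf_t|c_t^{G_n}-c_t^\nu|>0$.
\end{enumerate}
\end{theorem}

By (i), the exponent $\beta$ in Theorem~\ref{thm:unif}(iii) is optimal up to a factor that tends to one as $\Delta\to\infty$. By (ii) and (iii), the convergence in \cite[Theorem 2.1]{TCK} is in general not uniform in $\gamma$ and does not extend to the steady state. All proofs are in the Appendix.

\section{Topologies}\label{sec:top}

We now evaluate the bounds on the five topologies of \cite{TCK} and on regular graphs of growing degree. For the Bethe lattice, the appropriate limit is known to be the canopy tree \cite{AW}, and not the regular tree. By the \emph{error} we mean the larger of $\sup_{\Pi_0}|J_\gamma^X-J_\gamma^\nu|$ and the optimality gap $\sup_\Pi J_\gamma^X-J_\gamma^X(\pi^*)$.

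\begin{corollary}\label{cor:top}
Let all queues start empty, and fix the system parameters and $\gamma$.
\begin{enumerate}
\item[(a)] On the cycle and the square torus, the error is $O(\sqrt{\log N/N})$.
\item[(b)] On cube-connected cycles, the Bethe lattice of degree $3$, and the configuration model with equally many vertices of degrees $2$ and $3$, the expected error is $O(N^{-b})$ for every $b<\frac12\min\{1,\log_2(1/\gamma)\}$.
\item[(c)] All sequences of simple $d$-regular graphs with $d\to\infty$ have the same limit. The error is $O(d^{-b})$ for every $b<\frac12\min\{1,\log(1/\gamma)/\log m\}$.
\end{enumerate}
If $\Delta\le\Delta_0$ and all policy classes are restricted to monotone policies, then (a) holds uniformly in $\gamma$, and (b) and (c) hold uniformly in $\gamma$ for some $b>0$.
\end{corollary}

\section{Conclusion}

Mean field load balancing with a shared rule can be justified on arbitrary networks, with explicit errors and against every feedback choice of the rule. The guarantee extends to unbounded horizons for short delays and monotone rules, and this extension can fail for long delays.

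The results have three limitations. We do not compare with controllers that assign different rules to different agents, or with rules that read neighbouring queues. The threshold $\Delta_0$ is exponentially small in $B$ and lies far below the delays simulated in \cite{TCK}. Finally, our lower bound concerns a fixed policy, and we do not know whether the exponent in Theorem~\ref{thm:fb} is optimal.

\appendix
\section{Proofs}

We drive each queue by a Poisson process of service points of rate $\alpha$. A service point removes one job if the queue is nonempty. Let $g(z,x)$ be the expected number of jobs admitted in one epoch from state $z$ at arrival rate $x$. Whatever the arrivals, the number admitted is at most $B$ plus the number of service points. Hence $g$ and $\varphi_t$ take values in $[0,M]$. By \eqref{eq:rate},
\begin{equation}\label{eq:adm}
c_t^X(u)=\lambda_t\Delta-\frac1N\sum_i\E\,g(z_i(t),x_i(t)).
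\end{equation}

For a Poisson process $A$ of rate $x$ on $[0,\Delta]$ and a functional $F$ with bounded increments, conditioning on the number of points gives
\begin{equation}\label{eq:der}
\frac{\mathrm d}{\mathrm dx}\E F(A)=\int_0^\Delta\E\big[F(A\cup\{s\})-F(A)\big]\,\mathrm ds .
\end{equation}
An extra job is either dropped, or it raises the queue by one until an extra departure or an extra drop closes the gap. It therefore changes the number admitted by $0$ or $1$. In particular, $g(z,\cdot)$ is $\Delta$-Lipschitz, and the expected number of drops is nondecreasing in $x$.

\subsection{Two stability estimates}

\begin{lemma}\label{lem:tv}
Let $Z$ be an $M/M/1/B$ queue with a fixed initial state and arrival rate $x$. The law of $Z_\Delta$ is $\kappa$-Lipschitz in $x\ge0$ with respect to total variation.
\end{lemma}

\begin{proof}
Let $h\colon\mathcal Z\to[0,1]$, and write $h(Z_\Delta)=F(A,S)$ in terms of the arrival points $A$ and the service points $S$. We must bound \eqref{eq:der} in absolute value by $\kappa$. The bound $\Delta$ is immediate.

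For the other bound, insert an arrival at time $s$, and let $\sigma$ be the first service point after $s$. If the original path has $Z_{\sigma-}=B$, then so does the new path, and the insertion has no effect on $Z_\Delta$. If $Z_{\sigma-}<B$, the new path equals $Z_{\sigma-}+1$ just before $\sigma$ and $Z_{\sigma-}$ at $\sigma$. The insertion then has the same effect on $Z_\Delta$ as deleting $\sigma$.

Let $r_s$ be the time since the last service point strictly before $s$, or since time $0$ if there is none. Put $w_s=r_s\mathbf 1\{Z_{s-}<B\}$. We have shown that
\[
\int_0^\Delta\big[F(A\cup\{s\},S)-F(A,S)\big]\mathrm ds=\sum_{\sigma\in S}w_\sigma\big[F(A,S\setminus\{\sigma\})-F(A,S)\big]+W,
\]
where $W$ accounts for insertions after the last service point, so $|W|\le r_\Delta$. Each $r_s$ is stochastically dominated by an exponential variable of rate $\alpha$. Thus $\E|W|\le1/\alpha$ and $\E w_s^2\le2/\alpha^2$.

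The Mecke equation \cite[Theorem 4.1]{LP} states that $\E\sum_{\sigma\in S}\Psi(\sigma,S\setminus\{\sigma\})=\alpha\int_0^\Delta\E\Psi(s,S)\,\mathrm ds$ for $\Psi\ge0$. Since $w_s$ depends only on points strictly before $s$, the sum above has expectation $-\E[F(A,S)I]$, where
\[
I=\sum_{\sigma\in S}w_\sigma-\alpha\int_0^\Delta w_s\,\mathrm ds .
\]
This is a compensated Poisson integral of a bounded predictable process. Therefore $\E I=0$ and $\E I^2=\alpha\int_0^\Delta\E w_s^2\,\mathrm ds\le2\Delta/\alpha$. It follows that $|\E[FI]|=|\E[(F-\frac12)I]|\le\sqrt{\Delta/(2\alpha)}$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $X,X'$ differ in at most $\varepsilon N$ rows and at most $\varepsilon N$ initial states, where $\varepsilon\ge0$. Let the inputs $u,u'$ have the same arrival rates and satisfy $\|\zeta_s-\zeta_s'\|_\infty\le\eta$ for $s\le t$. Then
\[
|c_t^X(u)-c_t^{X'}(u')|\le(M+\lambda_h\Delta)\,L^t\big(3\varepsilon+(t+1)\eta\big).
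\]
\end{lemma}

\begin{proof}
Draw the actions of the two systems from common uniform variables. Given states and actions, couple the two next states of each queue maximally, independently over the queues. Let $H_s$ be the set of agents whose state or action differs in epoch $s$. By \eqref{eq:rate},
\begin{equation}\label{eq:mass}
\sum_{i\notin H_s}|x_i-x_i'|\le\lambda_h\sum_j\sum_i|a_jP_{ji}-a_j'P'_{ji}|\le\lambda_h\big(|H_s|+2\varepsilon N\big).
\end{equation}
Indeed, a changed row contributes at most $2$, and an unchanged row $j$ contributes $|a_j-a_j'|$.

Put $y_s=\E|H_s|/N+2\varepsilon$. Then $y_0\le3\varepsilon+\eta$. Lemma~\ref{lem:tv} and \eqref{eq:mass} give $y_{s+1}\le y_s+\kappa\lambda_hy_s+\eta=Ly_s+\eta$ for $s<t$. Hence $y_t\le L^t(3\varepsilon+(t+1)\eta)$. In the difference of the two expressions \eqref{eq:adm}, the agents in $H_t$ contribute at most $My_t$. By \eqref{eq:mass}, the others contribute at most $\lambda_h\Delta y_t$.
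\end{proof}

\subsection{Uniform convergence}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Run the diagram dynamics on the full array of nodes $(i,s)$. The arrows from level $s+1$ to level $s$ are independent of the states and actions at level $s$. After thinning, they give independent Poisson streams of rates $\lambda_sa_jP_{ji}$, so the array has the law of the finite system. The number of jobs admitted at the root depends only on the nodes reachable from it. By \eqref{eq:adm}, $c_t^X=c_t^{\nu^X}$. Since $0\le\varphi_t\le M$,
\begin{equation}\label{eq:tv}
\sup_u|c_t^X(u)-c_t^\nu(u)|\le M\delta_{t+1}(\nu^X,\nu).
\end{equation}
For $\pi\in\Pi_0$ the input is independent of the remaining noise. Conditioning on it and summing over $t$ proves (ii).

For (i), let $n_s(j)$ be the expected number of directed paths from the root to $(j,T-s)$. Then $n_0(j)=1/N$ and
\[
n_{s+1}(j)=n_s(j)+\lambda_h\Delta\sum_iP_{ji}\,n_s(i).
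\]
The rows of $P$ sum to one, so $n_s(j)=m^s/N$ for all $j$. Every arrow of the diagram is the last arrow of such a path. Thus, on every network, the expected number of arrows is at most $Tm^T$. Only finitely many diagrams of depth $T$ have a given number of arrows, so the laws $\nu_T^X$ are tight. On a countable set, pointwise convergence of probability laws to a probability law is convergence in total variation. A diagonal argument over $T$ gives a convergent subsequence.

On a graph, the conditional law of the depth-$T$ diagram given the root is determined by the marked ball of radius $T+1$. Therefore
\begin{equation}\label{eq:ball}
\delta_T\le\text{the total variation distance between the laws of the marked $(T+1)$-balls.}
\end{equation}
There are countably many finite marked balls. Under local weak convergence in probability, the frequency of each converges in probability, and the limits sum to one. So the right side of \eqref{eq:ball} tends to zero in probability.

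A local weak limit of finite marked graphs satisfies the mass transport principle \cite{AL}: $\E\sum_j\Psi(j,o)=\E\sum_i\Psi(o,i)$ for every nonnegative isomorphism-invariant function $\Psi$ of the marked graph and two vertices. Taking $\Psi(j,i)=\E[a_j\mid G,\z]P_{ji}$ shows that the root has expected arrival rate $\lambda_t$. Its expected number of drops is thus $\lambda_t\Delta$ minus its expected number of admissions, which is $c_t^\nu(u)$.

For (iii), Lemma~\ref{lem:stab} bounds the difference by $C\sum_t\gamma^t\min\{1,\varepsilon L^t\}$. Splitting this sum at $t=\log(1/\varepsilon)/\log L$ gives the claim.
\end{proof}

\subsection{Feedback}

Fix $P$. Write $c_t(\y;u)$ for the expected drops per agent in epoch $t$ from the initial state $\y$, and $u^{(s)}$ for the input shifted by $s$ epochs.

We use two standard facts \cite{BLM}. First, a function of $N$ independent variables that changes by at most $\ell/N$ when one of them changes is sub-Gaussian about its mean, with variance proxy $\ell^2/(4N)$. Second, the expected maximum modulus of $k$ centred sub-Gaussian variables with proxy $\sigma^2$ is at most $\sigma\sqrt{2\log(2k)}$.

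\begin{lemma}\label{lem:fb}
Suppose that for every $T\ge1$ and every input $u$, changing one coordinate of $\y$ changes $c_{T-1}(\y;u)$ by at most $\ell_T/N$. Then
\[
\sup_\Pi J_\gamma^X-\sup_{\Pi_0}J_\gamma^X\le C(1-\gamma)\sum_{t\ge0}\gamma^t\min\Big\{1,\ \sqrt{\frac{\log N}{N}}\sum_{T=1}^t\big(T\ell_T+2^{-T}\big)\Big\}.
\]
If the hypothesis holds only for inputs with nondecreasing rules, the conclusion holds for $\Pi^\uparrow$ and $\Pi_0^\uparrow$.
\end{lemma}

\begin{proof}
\emph{Step 1: one epoch.} Let $\mathbf Y$ be the state after one epoch, from any fixed state, rate and rule. Fix an input $w$. Given the actions, the coordinates of $\mathbf Y$ are independent, so $c_{T-1}(\mathbf Y;w)$ is conditionally sub-Gaussian with proxy $\ell_T^2/(4N)$. Changing one action changes the rates \eqref{eq:rate} by at most $2\lambda_h$ in total. By Lemma~\ref{lem:tv}, it changes the conditional mean by at most $2\lambda_h\kappa\ell_T/N$. The actions are independent, so $c_{T-1}(\mathbf Y;w)$ is sub-Gaussian with proxy $C\ell_T^2/N$.

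Only the first $T$ entries of $w$ matter. Round their rules down to multiples of $1/\lceil N(4L)^T\rceil$, which preserves monotonicity. By Lemma~\ref{lem:stab}, this changes $c_{T-1}$ by at most $C2^{-T}/N$. The logarithm of the number of rounded inputs is at most $CT(T+\log N)\le CT^2\log N$. Hence
\begin{equation}\label{eq:net}
\E\sup_w\big|c_{T-1}(\mathbf Y;w)-\E c_{T-1}(\mathbf Y;w)\big|\le C\big(T\ell_T+2^{-T}\big)\sqrt{\frac{\log N}{N}}.
\end{equation}

\emph{Step 2: telescoping.} Let $\pi\in\Pi$, and let $U=(\lambda_t,\zeta_t)_t$ be the random input it produces. Let $\mathcal F_s$ be the history up to and including $\z(s)$ and $U_s$, before the actions of epoch $s$ are drawn. Then $\E D(t)=\E c_0(\z(t);U^{(t)})$, and
\[
c_t(\z;U)-c_0(\z(t);U^{(t)})=\sum_{s=0}^{t-1}\Big[c_{t-s}(\z(s);U^{(s)})-c_{t-s-1}(\z(s+1);U^{(s+1)})\Big].
\]
For each deterministic continuation $w$,
\[
c_{t-s}\big(\z(s);(U_s,w)\big)=\E\big[c_{t-s-1}(\z(s+1);w)\mid\mathcal F_s\big].
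\]
The $s$-th summand is therefore bounded in modulus by the supremum in \eqref{eq:net}, taken conditionally on $\mathcal F_s$ with $T=t-s$. This holds however $U^{(s+1)}$ depends on the noise. Consequently
\[
|\E D(t)-\E c_t(\z;U)|\le C\sqrt{\frac{\log N}{N}}\sum_{T=1}^t\big(T\ell_T+2^{-T}\big).
\]
The left side is also at most $\lambda_h\Delta$.

\emph{Step 3: comparison with open-loop policies.} Construct the controlled system epoch by epoch from the rate chain and a random element $\omega$ that is independent of it and contains all other randomness. For fixed $\omega$, the rule $\zeta_t$ is a function of $\lambda_0,\dots,\lambda_t$. This defines a policy $\pi^\omega\in\Pi_0$, which is monotone if $\pi$ is. By independence,
\[
-(1-\gamma)\sum_t\gamma^t\E c_t(\z;U)=\E_\omega J_\gamma^X(\pi^\omega)\le\sup_{\Pi_0}J_\gamma^X,
\]
with $\Pi_0^\uparrow$ in the monotone case. Together with Step 2, this proves the lemma.
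\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fb}]
Lemma~\ref{lem:stab} with $\varepsilon=1/N$ allows $\ell_T=CL^T$. One initial state can affect at most $v_T$ terms of \eqref{eq:adm} in epoch $T-1$, which allows $\ell_T=Mv_T$. Apply Lemma~\ref{lem:fb} with $\ell_T=C\Lambda_T$, noting that $\Lambda_T\ge1$ is nondecreasing. For the last claim, choose $q>0$ with $2b<q<\min\{1,\beta\}$, and use $\min\{1,y\}\le y^q$ and $\gamma L^q<1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The set $\Pi_0$ is a countable product of cubes, one for each finite history of rates. It is therefore compact, and $\Pi_0^\uparrow$ is a closed subset. By \eqref{eq:tv}, the continuity in the rules given by Lemma~\ref{lem:stab} passes to $c_t^\nu$. So $J_\gamma^\nu$ is a uniformly convergent sum of continuous functions and attains its maximum on both sets.

Theorem~\ref{thm:unif}(ii) gives $|\sup_{\Pi_0}J_\gamma^X-J_\gamma^\nu(\pi^*)|\le e_\gamma$ and $|J_\gamma^X(\pi^*)-J_\gamma^\nu(\pi^*)|\le e_\gamma$. Now apply Theorem~\ref{thm:fb} and $\Pi_0\subseteq\Pi$. The last statement follows by dominated convergence.
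\end{proof}

\subsection{Short delays}

\begin{lemma}\label{lem:contr}
Let $\Delta\le\Delta_0$. There is $\rho<1$, depending only on $B,\alpha,\lambda_h,\Delta$, such that for every $P$, all states $\y,\y'$ and every input $u$ with nondecreasing rules,
\[
|c_t(\y;u)-c_t(\y';u)|\le C\rho^t\,\|\y-\y'\|_1/N .
\]
\end{lemma}

\begin{proof}
Couple the systems from all initial states as follows. They share the job arrivals at each scheduler, the destination of each job in case it is offloaded, the service points, and the uniform variables that determine the actions. For two initial states, let $d_t=\|\z(t)-\z'(t)\|_1$. A service point, or a job sent to the same queue in both systems, does not increase the distance.

\emph{Step 1: the distance grows only at order $\Delta^2$.} Suppose that $\y'$ is $\y$ with one more job at queue $i$. In the first epoch only the action of agent $i$ can differ. If it does, monotonicity gives $a_i=0$ and $a_i'=1$. Let $Y$ be the number of jobs arriving at scheduler $i$ in this epoch, and $S$ the number of service points of queue $i$. Always $d_1\le1+2Y$.

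We claim that $d_1\le1$ if $Y=1$ and $S=0$. We may assume that the job is routed to different queues in the two systems. When it arrives, either both copies of queue $i$ are full, or the second is still one longer. The job goes to queue $i$ only in the first system, so in both cases the two copies agree afterwards. It creates a difference of at most one at its destination in the second system. This proves the claim.

Thus $(d_1-1)_+\le2Y(Y-1+S)$, and this has expectation at most $\chi:=2\lambda_h(\lambda_h+\alpha)\Delta^2$. Two arbitrary states at distance $d_t$ are joined by $d_t$ unit steps. The triangle inequality along this path gives
\begin{equation}\label{eq:grow}
\E(d_{t+1}-d_t)_+\le\chi\,\E d_t,\qquad\text{and hence}\qquad\E d_t\le(1+\chi)^td_0 .
\end{equation}

\emph{Step 2: a single discrepancy disappears with probability at least $p$.} Take the same pair $\y,\y'$. Let $n=\lceil\tau_0/\Delta\rceil$ and $\tau=n\Delta\in[\tau_0,2\tau_0]$. With probability at least $e^{-\lambda_h\tau}$, no job arrives at scheduler $i$ during the first $n$ epochs. Condition on this event. The actions of agent $i$ then route nothing, so all other queues agree in the two systems and do not depend on queue $i$. In particular, the number $Q$ of jobs sent to queue $i$ in these epochs is the same in both systems, and it is independent of the number $S\sim\mathrm{Poisson}(\alpha\tau)$ of service points of queue $i$ in these epochs.

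If $Q\ge B$ and $S=0$, both copies of queue $i$ end full. If $Q<B$ and $S=2B$, the longer copy has fewer than $2B$ jobs to serve. It is then empty at some time, and the two copies agree from that time on. Since $\alpha\tau\ge2B$, both $\PP(S=0)$ and $\PP(S=2B)$ are at least $e^{-\alpha\tau}$. Hence $\PP(d_n=0)\ge e^{-(\lambda_h+\alpha)\tau}\ge p$.

\emph{Step 3: contraction.} The choice of $\Delta_0$ gives $n\chi\le p/4$, so $(1+\chi)^n-1\le p/2$. For $d_0=1$ we have $d_n\le\mathbf 1\{d_n\ne0\}+\sum_{t<n}(d_{t+1}-d_t)_+$. By \eqref{eq:grow} and Step 2,
\[
\E d_n\le(1-p)+(1+\chi)^n-1\le1-p/2 .
\]
The triangle inequality extends this to $\E d_n\le(1-p/2)d_0$ for any two states. Iterating and using \eqref{eq:grow} gives $\E d_t\le2(1-p/2)^{\lfloor t/n\rfloor}d_0$. Finally, the case $t=0$ of Lemma~\ref{lem:stab}, applied to the states $\z(t),\z'(t)$ and the input $u^{(t)}$, bounds the difference in expected drops by $C\,\E d_t/N$. Take $\rho=(1-p/2)^{1/n}$.
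\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Let $t\ge T$ and $s=t-T+1$. By the Markov property, $c_t(\z;u)=\E c_{T-1}(\z(s);u^{(s)})$. Since $\|\z(s)-\z\|_1\le BN$, Lemma~\ref{lem:contr} gives
\[
|c_t^X(u)-c_{T-1}^X(u^{(s)})|\le C\rho^T .
\]
This holds on every network, so by \eqref{eq:tv} it also holds with $\nu$ in place of $X$. Therefore
\begin{equation}\label{eq:window}
\sup_t|c_t^X(u)-c_t^\nu(u)|\le C\rho^T+\max_{t<T}\,\sup_w|c_t^X(w)-c_t^\nu(w)| .
\end{equation}
A diagram of smaller depth is obtained from one of depth $T$ by keeping the top levels and reading the marks along the vertical arrows. This relation passes to limits, so $\delta_{t+1}\le\delta_T$ for $t<T$. The first bound now follows from \eqref{eq:tv}.

The second bound follows from Lemma~\ref{lem:fb} with $\ell_T=C\rho^T$, because $\sum_T(T\rho^T+2^{-T})<\infty$. The remaining claims follow as in the proofs of Theorem~\ref{thm:unif}(ii) and Corollary~\ref{cor:opt}.
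\end{proof}

\subsection{Long delays}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Rescale time so that $\alpha=1$. Put
\[
R=\Big\lfloor\frac{\sqrt\Delta}{\log\Delta}\Big\rfloor,\quad\theta=\frac1{28(R+1)},\quad\xi=\theta^2,\quad K=\Big\lceil\frac6\theta\log\frac1\theta\Big\rceil,\quad B=2K,\quad\lambda=1-\theta .
\]
As $\Delta\to\infty$, we have $B/\theta=O(\Delta/\log\Delta)$, and both $\log L$ and $\log(R-1)$ are asymptotic to $\frac12\log\Delta$. So for large $\Delta$,
\begin{equation}\label{eq:par}
\theta\le\frac1{300},\qquad B\le\frac{\theta\Delta}{100},\qquad\frac{\log L}{\log(R-1)}\le1+\frac\eta2 .
\end{equation}

\emph{Step 1: a single queue.} Call a queue \emph{long} if its state is at least $K$. From any initial state, the following hold over one epoch.
\begin{enumerate}
\item[(Q1)] If $x\le1-\theta/2$, the queue ends long with probability at most $\xi$, and its expected number of drops is at most $B+\xi\Delta$.
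\item[(Q2)] If $x\ge1+\theta$, the queue ends long with probability at least $1-\xi$, and its expected number of drops is at least $\theta\Delta-B$.
\end{enumerate}
For (Q1), we may take $x=1-\theta/2$ by monotonicity. Couple the queue to a stationary one with the same arrival and service points, and let $A$ and $S$ be the numbers of these points. If $S-A\ge B$, the longer queue empties and the two merge. Markov's inequality for $x^{-(A-S)/2}$ gives
\[
\PP(S-A<B)\le x^{-B/2}e^{-\Delta(1-\sqrt x)^2}\le e^{\theta B/2-\theta^2\Delta/16}\le e^{-\theta B}\le\theta^{12}.
\]
The stationary queue is long with probability at most $x^K\le\theta^3$, and $\theta^3+\theta^{12}\le\xi$. It drops at most $\theta^3\Delta$ jobs in expectation. The two numbers of drops differ by at most $B$, since each drop in only one queue narrows the gap by one. This proves (Q1).

The probability bound in (Q1) also holds for longer epochs. Apply it to the free space $B-Z$, which is a queue of load $1/x\le1-\theta/2$ run for the rescaled time $x\Delta\ge\Delta$. This gives the first part of (Q2). The second part follows from $g\le B+\Delta$.

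\emph{Step 2: the graphs.} Let $R'=\lceil9/\xi^3\rceil$. Choose a simple $R$-regular graph $F_n$ and a simple $R'$-regular graph $H_n$, each on $n$ vertices, such that:
\begin{itemize}
\item both sequences converge locally to regular trees;
\item $F_n$ has diameter $k_n\le(1+o(1))\log n/\log(R-1)$;
\item all adjacency eigenvalues of $H_n$ except the largest have modulus at most $3\sqrt{R'}$.
\end{itemize}
Such graphs exist, because uniformly random regular graphs converge locally in probability to the tree \cite{Wor} and have the other two properties with probability tending to one \cite{BF,Fri}.

The vertices of $G_n$ are the pairs $(v,h)\in F_n\times H_n$. Join $(v,h)$ to $(v',h')$ if $v,v'$ are equal or adjacent and $h,h'$ are adjacent. This graph is simple and regular of degree $d=(R+1)R'$. Its balls are determined by those of $F_n$ and $H_n$, so it converges locally. Call $\{v\}\times H_n$ the \emph{cluster} $v$. In $X_n'$, let one cluster $v_0$ start full. This affects at most a fraction $(R+1)^r/n$ of the balls of radius $r$, so $X_n$ and $X_n'$ have the same limit.

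In a given epoch, let $q_v$ be the fraction of long queues in cluster $v$, and $\mu_v$ the fraction of its agents that offload. Let $\bar\mu_v$ be the average of $\mu_{v'}$ over $v$ and its $R$ neighbours. For an agent $i$ put $I_i=\sum_ja_jP_{ji}$, so that $x_i=\lambda(1-a_i+I_i)\le2$. On cluster $v$, the vector $I$ is the random walk matrix of $H_n$ applied to a $[0,1]$-valued vector with mean $\bar\mu_v$. Hence, whatever the actions,
\[
\sum_{i\in\text{cluster }v}(I_i-\bar\mu_v)^2\le\frac{9n}{R'}\le\xi^3n .
\]
So all but a fraction $\xi$ of the agents in each cluster satisfy $|I_i-\bar\mu_v|\le\xi$. We call these agents \emph{typical}.

Call an epoch \emph{good} if two conditions hold for every $v$. First, $|\mu_v-q_v/2|\le\xi$. Second, the next value of $q_v$ is within $\xi$ of its conditional mean given the states and actions. By Hoeffding's inequality, an epoch fails to be good with probability at most $p_n=4ne^{-2\xi^2n}$. The bounds on drops in the next two steps are conditional on the states and actions, and use only the first condition.

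\emph{Step 3: the empty system stays uncongested.} Suppose that $q_v\le3\xi$ for all $v$ and that the epoch is good. Typical agents have $I_i\le4\xi$, so $x_i\le(1-\theta)(1+4\xi)\le1-\theta/2$. By (Q1), the next value of each $q_v$ has conditional mean at most $2\xi$, so it is again at most $3\xi$. The expected number of drops per agent in each cluster is at most $B+\xi\Delta+2\xi\Delta\le\theta\Delta/50$.

\emph{Step 4: congestion spreads.} Call cluster $v$ \emph{congested} if $q_v\ge1/3$. Suppose that $v$ or one of its neighbours is congested and that the epoch is good. Then
\[
\bar\mu_v\ge\frac{1/6-\xi}{R+1}\ge\frac1{7(R+1)}=4\theta .
\]
A fraction at least $1/2-2\xi$ of the agents in cluster $v$ are typical and keep their jobs. These agents have $x_i\ge(1-\theta)(1+4\theta-\xi)\ge1+\theta$. By (Q2), the next value of $q_v$ is at least $1/2-4\xi$, so $v$ is congested at the start of the next epoch. The expected number of drops per agent in cluster $v$ is at least $(\theta\Delta-B)/3\ge\theta\Delta/4$.

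\emph{Step 5: comparison.} A cluster at distance more than $t+1$ from $v_0$ in $F_n$ has the same expected drops in epoch $t$ under $X_n$ and $X_n'$. In $X_n'$, if the first $t$ epochs are good, all clusters within distance $t$ of $v_0$ are congested at time $t$. Hence, by Steps 3 and 4, in each cluster within distance $t+1$ the expected drops per agent under $X_n'$ exceed those under $X_n$ by at least $\theta\Delta/5-3\Delta(t+1)p_n$. Averaging over the clusters gives
\[
c_t^{X_n'}-c_t^{X_n}\ge\frac{\theta\Delta}5\,\mathbf 1\{t\ge k_n\}-3\Delta(t+1)p_n ,
\]
and therefore
\[
J_\gamma^{X_n}(\pi)-J_\gamma^{X_n'}(\pi)\ge\frac{\theta\Delta}5\,\gamma^{k_n}-\frac{3\Delta p_n}{1-\gamma}.
\]
By \eqref{eq:par}, $\gamma^{k_n}\ge n^{-(1+o(1))(1+\eta/2)\beta}$, while $p_n$ is exponentially small in $n$. This proves (i). The choice $\gamma=1-1/k_n$ proves (ii).

For (iii), let $n\to\infty$ at fixed $t$. By Step 3 and Theorem~\ref{thm:unif}, the limit from the all-empty state has $c_t^\nu\le\theta\Delta/50$ for all $t$. By Step 4, the limit from the all-full state has $c_t^\nu\ge\theta\Delta/4$ for all $t$. On $G_n$, however, the all-empty state is reached in one epoch with positive probability from every state. So $\lim_tc_t^{G_n}$ exists and does not depend on the initial state. This number is at distance at least $\theta\Delta/10$ from one of the two ranges, and the same range occurs for infinitely many $n$.
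\end{proof}

\subsection{Topologies}

\begin{proof}[Proof of Corollary~\ref{cor:top}]
We use \eqref{eq:ball} and Corollary~\ref{cor:opt}, and we sum over $t$ with the inequality $\min\{1,y\}\le y^q$ for $0<q\le1$.

(a) For side length $n$ and $T\le n/2-2$, the balls of radius $T+1$ agree with those of $\mathbb Z$ or $\mathbb Z^2$. So $e_\gamma=O(\gamma^{n/2})$. Since $v_t\le(2t+1)^2$, we have $f_\gamma=O(\sqrt{\log N/N})$.

(b) All degrees are at most $3$, so $v_t\le3\cdot2^t$ and $f_\gamma=O(N^{-b})$.

The cube-connected cycle of order $n$ is a Cayley graph of $\mathbb Z_2\wr\mathbb Z_n$, with $N=n2^n$. For $T\le n/2-2$, its balls of radius $T+1$ agree with those of $\mathbb Z_2\wr\mathbb Z$. Hence $e_\gamma=O(\gamma^{n/2})=O(N^{-b})$.

The Bethe lattice of depth $n$ has $N=3\cdot2^n-2$. For $h<n$, a fraction at least $2^{-h-1}$ of its vertices lie at height $h$ above the leaves. The root of the canopy tree has height $h$ with probability $2^{-h-1}$, and the two balls of radius $r$ agree when $h+r<n$. So $\delta_T\le2^{T+1-n}$, and $e_\gamma=O(N^{-b})$.

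In the configuration model, exploring a ball of radius $r$ reveals $O(2^r)$ pairs of half-edges. Each step can be coupled to the corresponding step of the limiting size-biased Galton--Watson tree, with failure probability $O(2^r/N)$. Since $c_t^X$ is affine in the diagram law, $\sup_u|\E c_t^X(u)-c_t^\nu(u)|\le C4^t/N$.

For the fluctuations we use \cite[Theorem 2.19]{Wor}. It states that if a function of a uniform perfect matching of $k$ points changes by at most $c$ under each switching of two pairs, then it deviates from its mean by $y$ or more with probability at most $2e^{-y^2/(kc^2)}$. A switching changes at most four rows of $P$, so it affects $O(2^t)$ terms of \eqref{eq:adm}. We may thus take $c=C2^t/N$ and $k=5N/2$. Rounding the inputs as in the proof of \eqref{eq:net} gives
\begin{equation}\label{eq:cm}
\E\sup_u|c_t^X(u)-c_t^\nu(u)|\le C\min\Big\{1,\ \frac{4^t}N+(t+1)2^t\sqrt{\frac{\log N}N}\Big\}.
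\end{equation}
Hence $\E\sup_{\Pi_0}|J_\gamma^X-J_\gamma^\nu|=O(N^{-b})$. This supremum can replace $e_\gamma$ in the proof of Corollary~\ref{cor:opt}.

(c) Let $\nu_T$ be the law of the Galton--Watson tree of depth $T$ with empty marks, in which each node has one vertical child and $\mathrm{Poisson}(m-1)$ offloading children. Its generation sizes satisfy $\E Z_s^2\le2m^{2s}$. Map the tree into the $d$-regular graph: the root goes to a uniform vertex, a vertical child stays at the vertex of its parent, and an offloading child moves to an independent uniform neighbour. This can be coupled to equal the diagram until two nodes of one generation land on the same vertex. Before the first such collision, two vertical children cannot collide, and any other pair collides with probability at most $1/d$. Therefore
\[
\delta_T\le\sum_{s=1}^T\frac{\E Z_s^2}{2d}\le\frac{Tm^{2T}}d,
\]
and $e_\gamma=O(d^{-b})$. Since $N>d$ and $L\le m$, also $f_\gamma=O(d^{-b})$.

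Finally, let $\Delta\le\Delta_0$ and apply Theorem~\ref{thm:short}. Take $T=\lfloor n/2\rfloor-2$ in (a), $T=\lceil c\log N\rceil$ in (b), and $T=\lceil c\log d\rceil$ in (c), for a small constant $c>0$. For the configuration model, use \eqref{eq:window} together with \eqref{eq:cm} summed over $t<T$.
\end{proof}

\end{document}
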